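# Convex Combinations of Earlier Iterates Can Undo the Convergence of the Mann Algorithm in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper asks whether a Mann-type algorithm can lose the accuracy it has reached when each new vector is taken from a triangle built on earlier vectors, instead of a segment. We show that in infinite dimensions it can. We construct a nonexpansive mapping $T$ of $\ell^2$ and an asymptotically regular orbit $T^nx_0\rightharpoonup0$ with the following property. From any point of the orbit, finitely many convex combinations and evaluations of $T$ lead arbitrarily close to $x_0/3$, which is not a fixed point. This gives a Mann-type algorithm that converges strongly for all linear and all finite-dimensional nonexpansive mappings with a fixed point, but has a non-fixed weak cluster point for $T$. The algorithm has long delays, and its weights are not bounded away from zero. For computations that do not reuse intermediate results, we prove that the number of stored vectors needed to raise a residual $\delta$ to $1/25$, at unit distance from a fixed point, lies between $(\log\frac1\delta)^{1/2-o(1)}$ and $O(\log^2\frac1\delta)$. For firmly nonexpansive mappings, we show that parallel iteration with arbitrary averaging has no residual rate independent of the number of starting points.

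**Keywords:** Mann-type algorithm; nonexpansive mapping; approximate fixed point; asymptotic regularity; monotone operator

**MSC:** 47H05; 47H09; 47H10; 47J26

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. We write $Fix(T)$ for its fixed point set, and put

$$r(x)=\|x-Tx\|,\qquad T_\alpha=(1-\alpha)I+\alpha T\quad(0\le\alpha\le1).$$

The number $r(x)$ is the *residual* of $x$. The operator $F=I-T$ is monotone and Lipschitz continuous. The variational inequality for $F$ on $H$ has solution set $Fix(T)$, and $T_\alpha=I-\alpha F$ is its gradient step.

The most familiar form of Mann's algorithm [16] is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n. \tag{1.1}$$

If $Fix(T)\neq\emptyset$ and $\sum\alpha_n(1-\alpha_n)=\infty$, it converges weakly to a fixed point [17]. In Mann's original process, $x_{n+1}$ may be any prescribed convex combination of $x_0,Tx_0,\dots,Tx_n$. Combettes and Pennanen [10] and Combettes and Glaudin [9] proved weak convergence of such processes under conditions on the array of weights. Residual bounds were obtained in [6, 11], and the case of matrices was studied in [12].

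In 2022, Thammasiri and Ungchittrakool [18] modified an algorithm of Thong and Hieu [19] by using the update

$$x_{n+1}=\gamma_nw_n+\beta_nz_n+\alpha_nTz_n,\qquad \alpha_n,\beta_n,\gamma_n\ge0,\quad\alpha_n+\beta_n+\gamma_n=1. \tag{1.2}$$

There $w_n$ is an inertial extrapolation of $x_n$, and $z_n$ is a Tseng step from $w_n$. They proved weak convergence. From figures and experiments in $\mathbb R$ and $\mathbb R^2$, they also argued that a triangle is likely to perform better than a segment.

Behind this proposal lies a more basic question: *is the freedom to combine vectors already computed at least harmless?* Let $K(x)$ be the smallest closed convex set that contains $x$ and is mapped into itself by $T$. It is the closure of the set of points reachable from $x$ by steps (1.2) in which $w_n$ and $z_n$ are earlier iterates. The question is whether a small residual at $x$, within bounded distance of a fixed point, forces a small residual on all of $K(x)$.

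Several facts suggest that it does. A step (1.1) never increases the residual. If $T$ is linear, then $\{r\le\delta\}$ is closed, convex and invariant, so no sequence of steps (1.2) leaves it. If $x_n$ converges strongly to a fixed point, then $K(x_n)$ shrinks to that point. Finally, a single round of convex combinations is harmless, by a theorem that underlies nonlinear ergodic theory.

**Theorem** (Bruck [7]). *Let $C$ be a bounded closed convex subset of a uniformly convex Banach space. For each $\varepsilon>0$ there is $\delta>0$ such that, for every nonexpansive mapping on $C$, convex combinations of points with residual at most $\delta$ have residual at most $\varepsilon$.*

In this paper we show that the answer is nevertheless negative, already in Hilbert space.

- Theorem 3.1 gives an asymptotically regular orbit such that every set $K(T^nx_0)$ contains the non-fixed point $x_0/3$.
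- Corollary 3.2 gives a scheme (1.2) that converges for all linear and all finite-dimensional nonexpansive mappings with a fixed point, but is not even asymptotically regular in $\ell^2$. It uses old iterates and weights that are not bounded away from zero, so it does not contradict the convergence theorem of [18].
- Theorem 3.3 shows that the memory needed to raise a residual $\delta$ to a constant is polylogarithmic in $1/\delta$, when intermediate results are not reused.
- Theorem 3.4 exhibits a similar failure for a firmly nonexpansive mapping, when arbitrarily many starting points are allowed.

The closest counterexamples known to us are those of Genel and Lindenstrauss [14] and of Bauschke and Tung [4]. There strong convergence fails, but weak convergence to a fixed point survives.

We use several known ideas. As in [14], we define the mapping on a special set and then extend it. The principle that many small turns lose little norm is familiar from Hundal's example [15]. The rotation between two configurations in Lemma 2.9 is a device of Alexander [1] and of Bezdek and Connelly [5]. The resolvent estimate in the proof of Theorem 3.3 is the Brøndsted–Rockafellar argument for enlargements of monotone operators [8].

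## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$.

**Lemma 2.1** (Kirszbraun–Valentine, see [3]). *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2** ([17, 2]). *Let $Fix(T)\ne\emptyset$, $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$. Then (1.1) converges weakly to a fixed point. The convergence is strong if $T$ is linear or $\dim H<\infty$.*

**Definition 2.3.** *Formulas* $W$ and their *register numbers* $s(W)$ are defined recursively.

- The identity $I$ is a formula, and $s(I)=1$.
- If $W$ is a formula, so is $T_\alpha W$, and $s(T_\alpha W)=s(W)$.
- If $W_1,W_2$ are formulas and $\gamma\in[0,1]$, then $(1-\gamma)W_1+\gamma W_2$ is a formula. Its register number is $\max\{s(W_1),s(W_2)\}$ if these two numbers differ, and $s(W_1)+1$ otherwise.

This is Ershov's number [13]. It counts the working vectors needed to evaluate $Wx$ when $x$ can be reread, $T_\alpha$ acts in place, and intermediate results are not reused. The iterates (1.1) have register number 1. Halpern iterates and Cesàro means have register number at most 2. An average of any number of formulas with register number at most $s$ can be written with register number at most $s+1$, by adding one term at a time.

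**Lemma 2.4.** *The function $r$ is 2-Lipschitz and $r(T_\alpha x)\le r(x)$. Every formula is nonexpansive and fixes each point of $Fix(T)$. The set $K(x)$ is the closure of $\{Wx: W\text{ a formula}\}$.*

*Proof.* We have $r(T_\alpha x)\le\|T_\alpha x-Tx\|+\|x-T_\alpha x\|=r(x)$. The set $\{Wx\}$ is convex, invariant and contained in $K(x)$. The other assertions are immediate. ∎

**Definition 2.5.** A *system* is a set $\mathcal D$ of pairs $(x,x')\in H\times H$ such that

$$\|x'\|=\|x\|\quad\text{and}\quad\langle x',y'\rangle\ge\langle x,y\rangle\qquad\text{for all }(x,x'),(y,y')\in\mathcal D .$$

A *path* of length $L$ is a sequence $u(0),\dots,u(L)$ whose consecutive pairs belong to $\mathcal D$. For $\theta\in(0,1)$, a unit vector $p$ is

- a *$\theta$-entrance* if $\langle x',p\rangle\ge\theta\langle x,p\rangle\ge0$ for all $(x,x')\in\mathcal D$;
- a *$\theta$-exit* if $\theta\langle x',p\rangle\ge\langle x,p\rangle\ge0$ for all $(x,x')\in\mathcal D$.

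An entrance remains one when $\theta$ is decreased, and an exit remains one when $\theta$ is increased.

**Lemma 2.6.** *For each nonempty system $\mathcal D$ there is a nonexpansive $T:H\to H$ with $T(cx)=cx'$ for all $(x,x')\in\mathcal D$ and $c\ge0$. Moreover, if $u(t)=\sum_ic_iu_i(t)$ is a finite combination of paths of length $L$ with $c_i\ge0$, then*

$$\|T^Lu(0)-u(L)\|^2\le\|u(L)\|^2-\|u(0)\|^2. \tag{2.1}$$

*Proof.* Expanding squares gives $\|cx'-dy'\|\le\|cx-dy\|$ for $c,d\ge0$. So the prescription is well defined and nonexpansive, and Lemma 2.1 extends it.

Put $z=T^Lu(0)$. Since $T0=0$, we have $\|z\|\le\|u(0)\|$. Also $\|z-cu_i(L)\|^2\le\|u(0)-cu_i(0)\|^2$ for all $c>0$. Expand, divide by $c$ and let $c\to\infty$ to get $\langle z,u_i(L)\rangle\ge\langle u(0),u_i(0)\rangle$. Hence $\langle z,u(L)\rangle\ge\|u(0)\|^2$, and (2.1) follows by expanding $\|z-u(L)\|^2$. ∎

**Lemma 2.7.** *Let $\mathcal P$ be an orthonormal set, whose elements we call ports, and let $\theta(p)\in(0,1)$ for $p\in\mathcal P$. Let $\mathcal D_\nu$ be systems in the spaces $\overline{\operatorname{span}}\,\mathcal P_\nu\oplus G_\nu$, where $\mathcal P_\nu\subseteq\mathcal P$ and the $G_\nu$ are orthogonal to each other and to $\mathcal P$. Suppose that each port $p$ is a $\theta(p)$-exit of every $\mathcal D_\nu$ with $p\in\mathcal P_\nu$, except possibly one, of which it is a $\theta(p)$-entrance. Then $\bigcup_\nu\mathcal D_\nu$ is a system.*

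*Proof.* For pairs $(x,x')$ and $(y,y')$ from different systems, $\langle x,y\rangle=\sum_p\langle x,p\rangle\langle y,p\rangle$, where $p$ runs over their common ports. The same holds for $x',y'$. All factors are nonnegative. On passing to $x',y'$, one factor in each term is multiplied by at least $1/\theta(p)$ and the other by at least $\theta(p)$. ∎

The next two lemmas give our building blocks. The first turns slow motion into slightly faster motion, with a loss of norm that is of second order.

**Lemma 2.8** (Amplifier). *Let $0<v\le u$, $\lambda=\tanh u$, $\mu=\tanh v$ and $\ell\ge1$. In $\mathbb R^{\ell+1}$ there are vectors $\xi_0,\dots,\xi_\ell$ with $\langle\xi_s,\xi_t\rangle=\lambda^{|s-t|}$ and a unit vector $b\perp\xi_0$ with the following properties. The pairs $(\xi_t,\xi_{t+1})$ form a system with $\lambda$-entrance $\xi_0$ and $\mu$-exit $b$, and its efficiency $\eta=\langle\xi_\ell,b\rangle$ satisfies*

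$$\frac{1-\lambda^\ell}{\cosh(u-v)}\le\eta\le1. \tag{2.2}$$

*Proof.* Let $e_0,\dots,e_\ell$ be orthonormal and put

$$\xi_0=e_0,\qquad \xi_t=\lambda\xi_{t-1}+\sqrt{1-\lambda^2}\,e_t,\qquad b=c\sum_{s=1}^{\ell}\mu^{\ell-s}e_s,$$

where $c\ge\sqrt{1-\mu^2}$ normalizes $b$. Then $\langle\xi_s,\xi_t\rangle=\lambda^{|s-t|}$, which gives the system and entrance properties. Furthermore,

$$\langle\xi_t,b\rangle=c\sqrt{1-\lambda^2}\;\mu^{\ell-t}\,\frac{1-(\lambda\mu)^t}{1-\lambda\mu},$$

so $b$ is a $\mu$-exit. Finally, $\sqrt{(1-\lambda^2)(1-\mu^2)}/(1-\lambda\mu)=1/\cosh(u-v)$, which gives (2.2). ∎

The second block extracts many orthogonal vectors from a single orbit. The essential point is that neither their amplitude $1/\sqrt6$ nor their exit constant $\lambda$ depends on how many there are.

**Lemma 2.9** (Splitter). *Let $\theta,\varepsilon\in(0,1)$, $\lambda=\sqrt\theta$ and $N\ge1$. For all large $L$ there are a finite system $\mathcal S$ and unit vectors $a,a',b_1,\dots,b_N$ in a finite-dimensional space such that:*

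1. *$a$ is a $\theta$-entrance, each $b_i$ is a $\lambda$-exit, and $a'$ is a $\theta'$-exit for some $\theta'\in(0,1)$;*
2. *the $b_i$ are orthonormal and orthogonal to $a$ and $a'$, and $0\le\langle a,a'\rangle\le\varepsilon^2$;*
3. *$\mathcal S$ has a path of length $L$ from $a$ to $a'$;*
4. *there are formulas $W_i$ with $s(W_i)=2$ such that every nonexpansive $T$ with $Tx=x'$ on $\mathcal S$ satisfies*
$$\Big\|W_ia-\frac{a'}{\sqrt3}-\frac{b_i}{\sqrt6}\Big\|\le4\varepsilon\qquad(1\le i\le N).$$

*Proof.* Fix an integer $g$ with $\lambda^{g/2}\le\min\{1/9,\varepsilon\}$. Put $\varphi=\pi/2-\varepsilon$ and $\omega=\varphi/L$. Take $L\ge Ng$ so large that

$$2\omega Ng\le\varepsilon,\qquad\lambda^L\le\varepsilon^2,\qquad\cos\omega(t+1)\ge\lambda\cos\omega t\quad(0\le t<L). \tag{2.3}$$

The last condition holds once $\omega/\cos\varphi\le1-\lambda$.

Take a unit vector $w$ and families $(\xi_t),(\zeta^1_t),\dots,(\zeta^N_t)$, indexed by $-Ng\le t\le L$. Each family has Gram matrix $\lambda^{|s-t|}$, and the families are orthogonal to each other and to $w$. Define

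$$p_i(t)=\tfrac12(\xi_t+\xi_{t-ig})\quad(0\le i\le N),$$

$$q_0(t)=w,\qquad q_i(t)=\tfrac1{\sqrt3}w+c_i\zeta^i_t,\qquad c_i=\Big(\tfrac16+\tfrac12\lambda^{ig}\Big)^{1/2}\quad(1\le i\le N),$$

$$z_i(t)=\cos(\omega t)\,p_i(t)+\sin(\omega t)\,q_i(t)\qquad(0\le t\le L).$$

Let $\mathcal S$ consist of the pairs $(z_i(t),z_i(t+1))$. Put $a=z_0(0)=\xi_0$, $a'=z_0(L)$ and $b_i=\zeta^i_L$.

We first show that $\mathcal S$ is a system. The numbers $A=\langle p_i(s),p_k(t)\rangle$ and $B=\langle q_i(s),q_k(t)\rangle$ depend only on $i$, $k$ and $h=s-t$, and

$$A=\tfrac14\big(\lambda^{|h|}+\lambda^{|h-ig|}+\lambda^{|h+kg|}+\lambda^{|h-(i-k)g|}\big).$$

We claim that $A\le B$, with equality when $i=k$ and $h=0$. There are four cases.

- If $i=k=0$, then $A=\lambda^{|h|}$ and $B=1$.
- If exactly one of $i,k$ is zero, then $A\le\frac12(1+\frac19)<1/\sqrt3=B$.
- If $i\ne k$ are positive, the integers $0,i,-k,i-k$ are distinct. So at most one of the four exponents is below $g/2$, and $A\le\frac14(1+\frac39)=\frac13=B$.
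- If $i=k\ge1$, put $G=ig$ and assume by symmetry that $h\ge0$. Then
$$B-A=\tfrac13(1-\lambda^h)-\tfrac14\big(\lambda^{|h-G|}-\lambda^{h+G}\big).$$
This vanishes at $h=0$. It is nonnegative because
$$\lambda^{|h-G|}-\lambda^{h+G}=\big(1-\lambda^{\min\{h,G\}}\big)\big(\lambda^{|h-G|}+\lambda^{\max\{h,G\}}\big)\le\tfrac43(1-\lambda^h).$$

Now

$$\langle z_i(s),z_k(t)\rangle=A\cos\omega(s-t)+(B-A)\sin\omega s\,\sin\omega t .$$

This does not decrease when $s$ and $t$ both increase by one, and it is constant when $i=k$ and $s=t$. So $\mathcal S$ is a system.

Properties 2 and 3 are immediate. For property 1, we compute

$$\langle z_i(t),a\rangle=\tfrac12\cos(\omega t)\big(\lambda^t+\lambda^{|t-ig|}\big),\qquad \langle z_i(t),b_i\rangle=c_i\sin(\omega t)\lambda^{L-t},$$

and $\langle z_k(t),b_i\rangle=0$ for $k\ne i$. With (2.3), this shows that $a$ is a $\lambda^2$-entrance and that $b_i$ is a $\lambda$-exit. Also

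$$\langle z_i(t),a'\rangle=\tfrac12(1+\lambda^{ig})\cos\varphi\,\cos(\omega t)\lambda^{L-t}+\langle q_i(t),w\rangle\sin\varphi\,\sin\omega t .$$

The first term is positive and nondecreasing in $t$ by (2.3). The second is nonnegative and strictly increasing. As $\mathcal S$ is finite, $a'$ is a $\theta'$-exit for some $\theta'<1$.

For property 4, take $W_i=T^{L-Ng}\big(\frac12T^{Ng}+\frac12T^{(N-i)g}\big)$. The vectors $p_i(t)$ and $q_i(t)$ are orthogonal and have the same norm, which is at most 1. Therefore

$$\|z_i(t)-p_i(t)\|\le\omega t,\qquad\|z_i(L)-q_i(L)\|\le\varepsilon.$$

Since $T^ta=z_0(t)$, the midpoint of $T^{Ng}a$ and $T^{(N-i)g}a$ is within $2\omega Ng\le\varepsilon$ of $z_i(Ng)$. Hence $\|W_ia-z_i(L)\|\le\varepsilon$, and so $\|W_ia-q_i(L)\|\le2\varepsilon$. It remains to use $\|w-a'\|\le\varepsilon$ and $|c_i-1/\sqrt6|\le\lambda^g\le\varepsilon$. ∎

## 3. Main Results

In this section we join splitters into an orbit that slows down, and we attach to each splitter a tree of amplifiers that leads back to the starting point. We then estimate how much memory such a return requires.

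**Theorem 3.1.** *There are a nonexpansive mapping $T:\ell^2\to\ell^2$ with $T0=0$ and a unit vector $x_0$ such that:*

1. *$T^nx_0\rightharpoonup0$ and $r(T^nx_0)\to0$;*
2. *$r(x_0/3)>1/4$;*
3. *$x_0/3\in K(T^nx_0)$ for every $n$.*

*Proof.* We give the construction and then prove three claims. A vector or subspace is called *fresh* if it is orthogonal to everything chosen before it. Only countably many dimensions are used.

Let $\varepsilon_j=2^{-j}/1000$ and $v=\operatorname{artanh}\frac12$. Start with a unit vector $a_1=x_0$, the space $E_0=\mathbb Rx_0$, and $\theta_1=\frac12$. At stage $j$ we are given a unit vector $a_j\in E_{j-1}$ and a number $\theta_j\in[\frac12,1)$. Put

$$\lambda_j=\sqrt{\theta_j},\quad u_j=\operatorname{artanh}\lambda_j,\quad D_j=\lceil10u_j^2\rceil,\quad\mu_{j,k}=\tanh\Big(u_j-\frac{k(u_j-v)}{D_j}\Big)\quad(0\le k\le D_j).$$

Thus $\mu_{j,k}$ decreases from $\lambda_j$ to $\frac12$. Choose integers $\ell_j$ and $M_j$ with

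$$(1-\lambda_j^{\ell_j})^{D_j}e^{-1/20}\ge\tfrac9{10},\qquad D_j/\sqrt{M_j}\le\varepsilon_j. \tag{3.1}$$

*The $j$th splitter.* Take $\mathcal S_j$ from Lemma 2.9 with $\theta=\theta_j$, $\varepsilon=\varepsilon_j$ and $N=M_j^{D_j}$. If $j\ge2$, take its length to be at least $D_{j-1}\ell_{j-1}$. Embed its space isometrically so that $a=a_j$ and the orthogonal complement of $a$ is fresh. Let $E_j$ be the sum of this space and $E_{j-1}$. Put $a_{j+1}=a'$, and choose any

$$\theta_{j+1}\in\big[\max\{\theta_j,\theta',1-\varepsilon_j\},\,1\big). \tag{3.2}$$

*The $j$th tree.* Take a complete $M_j$-ary tree of height $D_j$. Its leaves, at height 0, are the vectors $b_i$ of $\mathcal S_j$. Its root is $x_0$, and its other vertices are fresh unit vectors.

On each edge from a vertex $p$ of height $k-1$ to its parent $p'$, place the amplifier with $\lambda=\mu_{j,k-1}$, $\mu=\mu_{j,k}$ and $\ell=\ell_j$. Embed it so that $\xi_0=p$, $b=p'$, and the orthogonal complement of these two vectors is fresh. Denote its efficiency by $\eta_{j,k}$. By (2.2), (3.1) and the inequality $\cosh t\le e^{t^2/2}$,

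$$\tfrac9{10}\le\prod_{k=1}^{D_j}\eta_{j,k}\le1. \tag{3.3}$$

**Claim 1.** *The union of all splitters and amplifiers is a system.*

For $x\in E_{j-1}$ and $y$ in the space of $\mathcal S_j$, the construction gives

$$\langle x,y\rangle=\langle x,a_j\rangle\langle y,a_j\rangle. \tag{3.4}$$

Suppose that $\mathcal S_1\cup\dots\cup\mathcal S_{j-1}$ is a system with $\theta_j$-exit $a_j$, which is vacuous for $j=1$. Lemma 2.7, with the single port $a_j$, shows that adding $\mathcal S_j$ gives a system. By (3.4), the functional $\langle\cdot,a_{j+1}\rangle$ is a nonnegative multiple of $\langle\cdot,a_j\rangle$ on $E_{j-1}$. With (3.2), it follows that $a_{j+1}$ is a $\theta_{j+1}$-exit of the enlarged system. By induction, $\mathcal S=\bigcup_j\mathcal S_j$ is a system.

By (3.4) again, $\langle a_j,x_0\rangle\ge0$, and $\langle\cdot,x_0\rangle=\langle a_j,x_0\rangle\langle\cdot,a_j\rangle$ on the space of $\mathcal S_j$. Hence $x_0$ is a $\frac12$-entrance of $\mathcal S$. A leaf of the $j$th tree is orthogonal to $a_j$ and $a_{j+1}$, and therefore to the spaces of all the other splitters. So it is a $\lambda_j$-exit of $\mathcal S$.

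Now take all tree vertices as ports, with $\theta(p)=\mu_{j,k}$ at height $k$ of the $j$th tree. They are orthonormal. The common root $x_0$ is an entrance of $\mathcal S$ and an exit of the amplifiers just below it. Every other vertex is an entrance of the one amplifier above it, and an exit of the amplifiers below it or, for a leaf, of $\mathcal S$. Lemma 2.7 proves the claim.

Let $T$ be given by Lemma 2.6.

**Claim 2.** *Assertions 1 and 2 hold.*

The orbit of $x_0$ runs along the paths from $a_j$ to $a_{j+1}$. Since $a_j$ is a $\theta_j$-entrance of $\mathcal S_j$,

$$r(a_j)^2=2-2\langle Ta_j,a_j\rangle\le2(1-\theta_j)\to0. \tag{3.5}$$

The residual is nonincreasing along an orbit, so $r(T^nx_0)\to0$. Two applications of (3.4) give

$$|\langle x,y\rangle|\le\varepsilon_j^2\|x\|\|y\|\qquad(x\in E_{j-1},\ y\text{ in the space of }\mathcal S_{j+1}). \tag{3.6}$$

The orbit is bounded and lies in $\bigcup_jE_j$, so it converges weakly to 0.

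In the first splitter, $\langle Tx_0,x_0\rangle=\lambda_1\cos\omega\le1/\sqrt2$. Hence $r(x_0)^2\ge2-\sqrt2>\frac9{16}$. Since $T(cx_0)=cTx_0$ for $c\ge0$, assertion 2 follows.

**Claim 3.** *Put $y_j=T^{D_j\ell_j}a_{j+1}$. There are $\rho_j\in[\frac13,\frac12]$ and a formula $V_j$ with $s(V_j)\le D_j+2$ such that*

$$\Big\|V_ja_j-\frac{y_j}{\sqrt3}-\rho_jx_0\Big\|\le6\varepsilon_j. \tag{3.7}$$

We omit the index $j$ from $D,\ell,M,\eta$ and $\varepsilon$. For a vertex $p$ of height $k$, put

$$\sigma_k=\frac{\eta_1\cdots\eta_k}{\sqrt6},\qquad h(p)=\frac{T^{k\ell}a_{j+1}}{\sqrt3}+\sigma_kp .$$

For a leaf $p=b_i$, let $V^p=W_i$. Then $\|V^pa_j-h(p)\|\le4\varepsilon$ by Lemma 2.9. For any other vertex $p'$, let $V^{p'}$ be the average of $T^\ell V^p$ over the $M$ children $p$ of $p'$. At height $k$ the register number is at most $k+2$.

Let $p'$ have height $k$, and let $(\xi_t^p)$ be the amplifier path starting at its child $p$. The vectors $T^ta_{j+1}$, $0\le t\le D\ell$, form a path of $\mathcal S_{j+1}$. If $k<D$, this path is orthogonal to the amplifier. If $k=D$, the two interact only through their components along $x_0$, and $|\langle T^ta_{j+1},x_0\rangle|\le\varepsilon^2$ by (3.6). Since $2\sigma_{k-1}/\sqrt3<1$, inequality (2.1) gives

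$$\Big\|T^\ell h(p)-\frac{T^{k\ell}a_{j+1}}{\sqrt3}-\sigma_{k-1}\xi^p_\ell\Big\|\le\begin{cases}0,&k<D,\\ \varepsilon,&k=D.\end{cases}$$

The $M$ vectors $\xi_\ell^p-\eta_kp'$ are mutually orthogonal and have norm at most 1. So their average has norm at most $M^{-1/2}$.

As $T^\ell$ is nonexpansive, the largest error $\|V^pa_j-h(p)\|$ grows by at most $M^{-1/2}$ at each height, and by a further $\varepsilon$ at the root. By (3.1), the error at the root is at most $6\varepsilon$. By (3.3), $\rho_j=\sigma_D$ lies in $[\frac13,\frac12]$. This proves the claim.

To finish, fix $n$. The set $K(T^nx_0)$ contains $a_j$, and hence $V_ja_j$, for all large $j$. It is weakly closed and $y_j\rightharpoonup0$, so by (3.7) it contains $\rho x_0$ for some $\rho\ge\frac13$. It also contains the weak limit 0 of the orbit. By convexity it contains $x_0/3$. ∎

A *triangle scheme* is an iteration (1.2) with $w_n=x_{i(n)}$ and $z_n=x_{k(n)}$, where the weights and the indices $i(n),k(n)\le n$ are prescribed independently of the mapping. It is a special case of Mann's general process.

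**Corollary 3.2.** *There is a triangle scheme with positive weights and $i(n),k(n)\to\infty$ that has the following properties.*

1. *For every nonexpansive mapping with a fixed point that is linear or acts on a finite-dimensional Hilbert space, the scheme converges strongly to a fixed point from every starting point.*
2. *For $T$ and $x_0$ from Theorem 3.1, $\|x_n-x_0/3\|<\frac1{50}$ for infinitely many $n$. Consequently $\limsup r(x_n)>\frac15$, some weak cluster point is not fixed, and $\{x_n\}$ does not converge weakly.*

*Proof.* Since $r(T^mx_0)\to0$, there are $\tau_m\in(0,\frac12]$ with $\sum\tau_m=\infty$ and $\sum\tau_mr(T^mx_0)\le\frac1{100}$. Let $m_0=x_0$ and $m_{t+1}=T_{1-\tau_t}m_t$. This is a Mann iteration (1.1), and each step has the form (1.2) with $w=z$ and positive weights. We have

$$\|m_{t+1}-T^{t+1}x_0\|\le\|m_t-T^tx_0\|+\tau_tr(T^tx_0),$$

so $\|m_t-T^tx_0\|\le\frac1{100}$ for all $t$.

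By Theorem 3.1 and Lemma 2.4, there is a formula $W_t$ with $\|W_tT^tx_0-x_0/3\|<\frac1{100}$. Then $\|W_tm_t-x_0/3\|<\frac1{50}$. The vector $W_tm_t$ is obtained from $m_t$ by finitely many steps (1.2). By continuity, we can make their weights positive and keep this strict inequality. The scheme lists $m_0$, the steps for $W_0$, then $m_1$, the steps for $W_1$, and so on.

Run this scheme for a mapping as in assertion 1. By Lemma 2.2, $m_t$ converges strongly to a fixed point $p$. All vectors listed between $m_t$ and $m_{t+1}$ lie in the ball of radius $\|m_t-p\|$ about $p$, because this ball is convex and invariant. This proves assertion 1.

For $T$, every point within $\frac1{50}$ of $x_0/3$ has residual greater than $\frac14-\frac1{25}>\frac15$. This closed ball contains infinitely many $x_n$, and hence a weak cluster point. The subsequence $\{m_t\}$ converges weakly to a fixed point by Lemma 2.2. This proves assertion 2. ∎

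The formulas $V_j$ need more and more memory, and we now show that this is unavoidable. Let $\Omega(s,\delta)$ be the supremum of $r(Wx_0)$ over all formulas with $s(W)\le s$, all nonexpansive $T$ on Hilbert spaces, and all $x_0$ with $r(x_0)\le\delta$ that lie within distance 1 of a fixed point.

**Theorem 3.3.**

1. *If $J$ is a positive integer with $J^{2J}\le1/\delta$, then $\Omega(s,\delta)^2\le640\,s/\sqrt J$. In particular, there is an absolute constant $C$ such that, for all small $\delta$,*
$$\Omega(s,\delta)^2\le C\,s\,\sqrt{\frac{\log\log(1/\delta)}{\log(1/\delta)}} .$$
2. *If $\delta$ is small enough and $s\ge10\log^2(3/\delta)+3$, then $\Omega(s,\delta)>\frac1{25}$.*

*Proof.* For part 1, assume that $T0=0$ and $\|x_0\|\le1$. All points $Wx_0$ lie in the unit ball, where $r\le2$, so we may assume $J\ge64$. We construct a function that controls the residual, is not increased by any $T_\alpha$, and is almost convex.

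Let $B$ be the closed ball of radius 3 about 0, and let $F=I-T$. The gap function

$$G(q)=\sup_{z\in B}\langle Fz,q-z\rangle$$

is convex and nonnegative. By monotonicity of $F$, $G(q)\le6r(q)$ on $B$. For $x\in B$ and $t\ge1$, put

$$\Phi_t(x)=\inf_{q\in B}\{\|x-q\|^2+tG(q)\},\qquad\Theta_t(x)=\inf_{q\in B}\{\|x-q\|^2+6t\,r(q)\},$$

$$Q=\frac1J\sum_{j=0}^{J-1}\Phi_{J^{2j}},\qquad P=\frac1J\sum_{j=0}^{J-1}\Theta_{J^{2j}},\qquad\kappa=\frac8{\sqrt J}\le1 .$$

Then $0\le\Phi_t\le\Theta_t\le9$, the last bound coming from $q=0$. The function $Q$ is convex. The function $P-\|\cdot\|^2$ is concave, being an average of infima of affine functions. Replacing $q$ by $T_\alpha q$ and using Lemma 2.4, we get

$$P(T_\alpha x)\le P(x). \tag{3.8}$$

For $q\in B$ we have $r(x)^2\le2r(q)^2+8\|x-q\|^2\le12r(q)+8\|x-q\|^2$. Hence

$$r(x)^2\le8P(x). \tag{3.9}$$

**Claim 1.** *$0\le P-Q\le\kappa^2$ on $B$.*

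The infimum defining $\Phi_{J^2t}(x)$ may be restricted to those $q\in B$ with $J^2tG(q)\le9$. For such $q$, let $q'$ be the fixed point of the contraction $z\mapsto(q+tTz)/(1+t)$ of $B$. Then $q-q'=tFq'$, so

$$\|q-q'\|^2=t\langle Fq',q-q'\rangle\le tG(q)\le9/J^2,\qquad t\,r(q')=\|q-q'\|.$$

Therefore

$$\Theta_t(x)\le\|x-q'\|^2+6\|q-q'\|\le\|x-q\|^2+18\|q-q'\|\le\|x-q\|^2+54/J.$$

This gives $\Theta_t\le\Phi_{J^2t}+54/J$. Averaging over $t=J^{2j}$ and telescoping, we obtain $P\le Q+63/J\le Q+\kappa^2$.

**Claim 2.** *For $x,y$ in the unit ball and $\gamma\in[0,1]$,*

$$P((1-\gamma)x+\gamma y)\le(1-\gamma)P(x)+\gamma P(y)+10\kappa\gamma. \tag{3.10}$$

For $|\tau|\le1$ the point $x+\tau(y-x)$ lies in $B$. Let $f(\tau)$ and $\tilde f(\tau)$ be the values of $P$ and $Q$ there. If $\gamma\ge\kappa$, then (3.10) follows from $f(\gamma)\le\tilde f(\gamma)+\kappa^2$ and the convexity of $\tilde f$.

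Let $0<\gamma<\kappa$. Since $\|y-x\|\le2$, the function $f(\tau)-4\tau^2$ is concave. Using this, Claim 1 and the convexity of $\tilde f$, we find

$$\begin{aligned}\frac{f(\gamma)-f(0)}\gamma&\le\frac{f(0)-f(-\kappa)}\kappa+8\kappa\le\frac{\tilde f(0)-\tilde f(-\kappa)}\kappa+9\kappa\\&\le\tilde f(1)-\tilde f(0)+9\kappa\le f(1)-f(0)+10\kappa.\end{aligned}$$

This is (3.10).

**Claim 3.** *$P(Wx_0)\le P(x_0)+10\kappa(s(W)-1)$ for every formula $W$.*

We use induction on the construction of $W$. The steps $T_\alpha$ are covered by (3.8). Otherwise, write $W=(1-\gamma)W_1+\gamma W_2$ with $s(W_2)\le s(W_1)$. Then $s(W_1)\le s(W)$ and $s(W_2)\le s(W)-1$. The saving of $10\kappa$ in the bound for $W_2$ has weight $\gamma$, so it cancels the error in (3.10). This proves the claim.

Taking $q=x_0$ gives $P(x_0)\le6J^{2J-2}\delta\le6/J^2\le10\kappa$. By (3.9) and Claim 3, $r(Wx_0)^2\le80\kappa s=640s/\sqrt J$. For small $\delta$, we may take $J$ to be the integer part of $\log(1/\delta)/(2\log\log(1/\delta))$. This proves part 1.

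For part 2, run the construction of Theorem 3.1 with $\theta_2=1-\delta^2/2$. This is allowed by (3.2) when $\delta$ is small, because the first splitter does not depend on $\delta$. By (3.5), $r(a_2)\le\delta$. Also

$$u_2=\tfrac12\log\frac{(1+\lambda_2)^2}{1-\theta_2}\le\log\frac3\delta,$$

so $s(V_2)\le10\log^2(3/\delta)+3$.

Put $p=y_2/\sqrt3+\rho_2x_0$. We have $\|Tp-\rho_2Tx_0\|\le\|p-\rho_2x_0\|=1/\sqrt3$. Using (3.6) and $\rho_2r(x_0)>\frac14$, we obtain

$$r(p)\ge\Big\|\frac{y_2}{\sqrt3}+\rho_2(x_0-Tx_0)\Big\|-\frac1{\sqrt3}\ge\sqrt{\tfrac13+\tfrac1{16}-2\varepsilon_2^2}-\frac1{\sqrt3}>\frac1{20}.$$

By (3.7), $r(V_2a_2)\ge r(p)-12\varepsilon_2>\frac1{25}$. ∎

Our last theorem concerns firmly nonexpansive mappings, that is, mappings $U=\frac12(I+T)$ with $T$ nonexpansive. These are exactly the resolvents of maximal monotone operators [3]. Consider the parallel iteration

$$x_i^{n+1}=\sum_{k=1}^m\pi^n_{ik}\,Ux_k^n\qquad(1\le i\le m), \tag{3.11}$$

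where the matrices $(\pi^n_{ik})$ are row-stochastic, $U0=0$ and $\|x_i^0\|\le1$. If there is no averaging, or if $U$ is linear, then $x_i^n=U^nx$ for some $x$ in the unit ball. The standard estimate $\|x_i^n-Ux_i^n\|\le(n+1)^{-1/2}$ then holds, whatever $m$ is.

**Theorem 3.4.** *There is a firmly nonexpansive $U:\ell^2\to\ell^2$ with $U0=0$ and the following property. If $K_0$ is the closed unit ball and $K_{n+1}=\overline{\operatorname{conv}}\,U(K_n)$, then $\bigcap_nK_n$ contains a point that is not fixed. Consequently there is $c>0$ such that, for every $n$, some iteration (3.11), with $m$ depending on $n$, has $\|x_1^n-Ux_1^n\|\ge c$.*

*Proof.* Put $\lambda_k=\tanh k^{1/3}$, $\kappa_k=1-\lambda_k$ and $\ell_k=\lceil2\kappa_k^{-3/2}\rceil$. For $k\ge2$, let $\eta_k$ be the efficiency of the amplifier with $\lambda=\lambda_k$, $\mu=\lambda_{k-1}$ and $\ell=\ell_k$. We have

$$\kappa_k\le2\exp(-2k^{1/3}),\qquad\lambda_k^{\ell_k}\le\exp(-2\kappa_k^{-1/2}),\qquad\sum_k\big(k^{1/3}-(k-1)^{1/3}\big)^2<\infty.$$

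So by (2.2) we can fix $k_0$ with

$$\prod_{k>k_0}\eta_k\ge\tfrac9{10},\qquad\sum_{k>k_0}\big(3\kappa_k^{1/8}+k^{-2}\big)\le\tfrac1{10}. \tag{3.12}$$

Take an infinite tree of orthonormal vectors. Its root $p_0$ has level $k_0$, and each vertex of level $k-1$ has $k^4$ children of level $k$. Place the $k$th amplifier on each edge from a vertex of level $k$ to its parent, as in Theorem 3.1. Add one amplifier with $\lambda=\mu=\lambda_{k_0}$ and $\ell=\ell_{k_0}$ that starts at $p_0$ and is otherwise fresh. Lemmas 2.7 and 2.6 give a nonexpansive $T$. Put $U=\frac12(I+T)$.

**Claim 1.** *On the $k$th amplifier, $\|U^{2\ell_k}(\rho\xi_0)-\rho\xi_{\ell_k}\|\le3\kappa_k^{1/8}$ for $0\le\rho\le1$.*

Omit the index $k$, and put $d(n,t)=\|U^n(\rho\xi_0)-\rho\xi_t\|$ for $0\le t\le\ell$. Then $d(0,t)^2\le2(1-\lambda^t)\le2\kappa t$.

We also have $d(n,0)^2\le2\kappa n$. Indeed, by (2.1), $T$ acts as the shift on nonnegative combinations of $\xi_0,\dots,\xi_{\ell-1}$. So for $n\le\ell$ the point $U^n(\rho\xi_0)$ lies in the convex hull of $\rho\xi_0,\dots,\rho\xi_n$, and the bound follows. For $n>\ell$ it holds because $2\kappa n\ge4$.

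For $n,t\ge1$, nonexpansiveness gives

$$d(n,t)\le\tfrac12d(n-1,t)+\tfrac12d(n-1,t-1).$$

The function $(n-2t)^2+n$ satisfies this recursion with equality. By induction and the concavity of the fourth root,

$$d(n,t)\le\sqrt{2\kappa}\,\big((n-2t)^2+n\big)^{1/4}.$$

Now take $(n,t)=(2\ell,\ell)$ and use $\ell\le3\kappa^{-3/2}$.

**Claim 2.** *The set $K_n$ contains a point within $\frac1{10}$ of $\rho_np_0$, where $\rho_n=\prod_{k_0<k\le k_0+n}\eta_k$.*

The sets $K_i$ decrease, so every positive power of $U$ maps $K_i$ into $K_{i+1}$. Suppose that $\operatorname{dist}(\rho p,K_i)\le\varepsilon$ for all vertices $p$ of level $k$. Apply $U^{2\ell_k}$ and average over the $k^4$ children of a vertex $p'$. Claim 1 and the orthogonality of the vectors $\xi_{\ell_k}-\eta_kp'$ give

$$\operatorname{dist}(\rho\eta_kp',K_{i+1})\le\varepsilon+3\kappa_k^{1/8}+k^{-2}.$$

Start at level $k_0+n$ with $i=0$, $\rho=1$ and $\varepsilon=0$. The claim follows from (3.12).

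A weak cluster point $\bar x$ of the points in Claim 2 lies in every $K_n$. It satisfies $\|\bar x-\rho p_0\|\le\frac1{10}$, where $\rho=\lim\rho_n\ge\frac9{10}$. If $\bar x$ were fixed, the whole $T$-orbit of $\rho p_0$ would stay within $\frac15$ of $\rho p_0$. But the additional amplifier gives

$$\|T^{\ell_{k_0}}(\rho p_0)-\rho p_0\|\ge\tfrac9{10}\sqrt{2-2e^{-2}}>1.$$

So $\bar x$ is not fixed.

Finally, let $R_n$ be the set of possible values of $x_1^n$ in (3.11), over all $m$, all matrices and all starting points. Running finitely many such iterations side by side shows that $R_{n+1}=\operatorname{conv}U(R_n)$. So $R_n$ is dense in $K_n$, and we can take $c=\frac12\|\bar x-U\bar x\|$. ∎

## 4. Examples

We illustrate by direct computation how one triangle step can raise the residual, and why the trees in Theorem 3.1 have many levels.

**Example 4.1.** Let $H=\mathbb C\times\mathbb R\cong\mathbb R^3$, $N\ge1$ and $\lambda=2^{-1/N}$. The mapping

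$$T(v,h)=\Big(\lambda e^{i\pi/N}v,\ \sqrt{1-\lambda^2}\,\max\{0,\tfrac12-|v|\}\Big)$$

is nonexpansive. For $x_0=(1,0)$ we have $r(x_0)\le(\pi+\log2)/N<4/N$, and every step (1.1) preserves this bound.

On the other hand, $T^Nx_0=(-\frac12,0)$. The step (1.2) with $w=x_0$, $z=T^{N-1}x_0$ and $(\gamma,\beta,\alpha)=(\frac13,0,\frac23)$ lands at the origin, where

$$r(0)=\tfrac12\sqrt{1-4^{-1/N}}\ge\frac{\sqrt3}{4\sqrt N}.$$

So a single triangle step can turn a residual of order $\delta$ into one of order $\sqrt\delta$.

**Example 4.2.** Let $u-v=10$ and divide $[v,u]$ into $D$ equal parts. As the lengths of the amplifiers tend to infinity, the product of their efficiencies tends to $\cosh(10/D)^{-D}$.

| $D$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| fraction of the norm retained | 0.00009 | 0.013 | 0.61 | 0.95 |

One large increase of speed loses almost all of the norm, whereas about $(u-v)^2$ small increases keep a fixed fraction. This is the source of the term $\log^2(3/\delta)$ in Theorem 3.3.

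## 5. Conclusions

We studied the points that Mann-type algorithms can reach from an approximate fixed point. The main result, Theorem 3.1, gives a nonexpansive $T$ on $\ell^2$ and a unit vector $x_0$ with

$$T^nx_0\rightharpoonup0,\qquad r(T^nx_0)\to0,\qquad \frac{x_0}3\in\bigcap_{n\ge0}K(T^nx_0),\qquad r\Big(\frac{x_0}3\Big)>\frac14 .$$

Thus Bruck's theorem does not extend from convex hulls to invariant convex hulls. Moreover, success on all linear and all finite-dimensional problems does not guarantee that a Mann-type algorithm is asymptotically regular in Hilbert space. Formulas with bounded register number, in contrast, preserve approximate fixed points uniformly.

Three questions are not settled here. The first is the exact exponent of $\log(1/\delta)$ in Theorem 3.3, which lies between $\frac12$ and $2$. The second is whether bounded memory remains safe when intermediate results may be reused. The third is whether an example like that of Theorem 3.1 can be firmly nonexpansive, since Theorem 3.4 needs arbitrarily many starting points.
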